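\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Bo}{\mathring{\mathcal{B}}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{center}
\Large\bf Instance-optimal estimation of the reach
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The reach of a compact set $M\subset\R^d$ is the width of the largest neighbourhood of $M$ on which nearest points are unique. We estimate it from a finite set within Hausdorff distance $\delta$ of $M$, with no assumption of smoothness or connectedness. The estimator is obtained by convex programming, never falls below the reach, and converges to it for every $M$. On each set of finite positive reach, its error is as small as that of any other valid upper bound, up to an absolute factor and a term of order $\delta$. The resulting rate is a geometric modulus of $M$, and the rates that occur are exactly the concave ones. On a helix the rate is $\delta$, whereas the best previous bound for general sets has error of order at least $\delta^{1/2}$. We also prove a conjecture of Cholaquidis, Fraiman and Moreno: every estimator of the reach converges arbitrarily slowly on some set.
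\end{abstract}

\section{Introduction}

The reach of a closed set $M\subset\R^d$, introduced by Federer \cite{fed}, is the largest $r$ such that every point at distance less than $r$ from $M$ has exactly one nearest point in $M$. We begin with its geometric meaning, and then turn to what is known about estimating it.

Convex sets have infinite reach, and compact $\mathcal C^2$ manifolds have positive reach. The class of sets of positive reach is much larger than these two families, since its members can have corners, boundaries, several components and pieces of different dimensions. They nevertheless satisfy a Steiner formula and carry curvature measures (see \cite{fed}). The reach controls both how sharply the set bends and how narrow its bottlenecks are (see \cite{aa19,lw}). This explains its use as a shape restriction in set estimation (see \cite{cue12}) and in manifold learning (see \cite{nsw}), where its value is seldom known.

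Most work on its estimation concerns smooth manifolds without boundary. Tangent spaces are used in \cite{aa19}, and the convexity defect function in \cite{bere}. Minimax rates over classes of $\mathcal C^k$ manifolds, $k\ge3$, are obtained up to logarithms in \cite{abl}.

For general sets there are two proposals. Both start from a finite set $\X\subset M$ whose Hausdorff distance to $M$ is at most $\delta$, and both bound $r_0=\reach(M)$ from above. Cholaquidis, Fraiman and Moreno \cite{cfm} insert graph distances in the metric characterization of the reach given in \cite{boi}. Their main theorem asserts that, if $M$ is geodesically convex and $r_0>0$, the estimator eventually lies between $r_0$ and $r_0/(1-\eps)$, where $\eps\to0$ and $\delta/\eps^3\to0$. This is a rate slightly slower than $\delta^{1/3}$. We will see that it cannot hold in that generality. Cotsakis \cite{cot}, whose work is the closest to ours, uses the distances from midpoints of pairs of sample points to the sample. Under a regularity condition he obtains the rate $\delta^{1/2}$, which becomes $\delta$ when the reach is attained at a bottleneck. These results leave open what the best rate is for a given set, and whether one computable estimator can attain it for all sets.

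We answer both questions. Let $\omega_M(\delta)$ be the largest gain in reach that can be obtained by moving $M$ at most $\delta$ in Hausdorff distance. We construct an estimator $\hat r_n$ such that, whenever $0<r_0<\infty$ and $\delta$ is small,
\begin{equation}\label{intro}
r_0\le \hat r_n\le r_0+C\big(\omega_M(\delta)+\delta\big),
\end{equation}
where $C$ depends neither on $M$ nor on $d$. The sample may be noisy, in the sense that it need not lie in $M$. In fixed dimension the cost is polynomial.

That a modulus such as $\omega_M$ limits one-sided inference is a general principle, see \cite{don,dl}. The difficulty is to attain the limit, because this amounts to maximizing the reach over all compact sets near the sample, a nonconvex problem in infinite dimension. We show that, after enlarging the tolerance by a constant factor, it can be solved by convex programming with an additive loss of order $\delta$. To do so we describe a set through the boundary of its parallel set at half the reach, and interpolate that boundary by Wells' extension theorem \cite{wells}. Descriptions of sets of positive reach by sublevel sets and by rolling balls go back to \cite{ban} and \cite{wal}. Convex programs of Whitney type were used to fit manifolds in \cite{fmn}, with the loss of a constant factor in the reach.

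Theorem \ref{geom} shows that $\omega_M$ is always equivalent to a concave function. The bound \eqref{intro} is Theorem \ref{main}, and Corollary \ref{iid} applies it to random samples. Section \ref{limits} contains the matching lower bounds, and a proof of the conjecture on slow convergence made in \cite{cfm}. In Section \ref{examples} we recover the rates of \cite{cot}, show that every concave rate occurs, and exhibit a set on which the midpoint method is suboptimal by a power of $\delta$.

\section{Definitions and geometric results}

All compact sets are taken to be non-empty. We write $\|\cdot\|$ for the Euclidean norm, $\Bc(x,\eps)$ and $\Bo(x,\eps)$ for closed and open balls, $d(x,A)$ for the distance from $x$ to $A$, and $B(A,\eps)=\{x:d(x,A)\le\eps\}$. The Hausdorff distance between compact sets is
$$d_H(A,K)=\sup_{x\in\R^d}|d(x,A)-d(x,K)|.$$
The nearest point to $x$ in $K$, when unique, is $\pi_K(x)$. Throughout, $M$ is compact and $r_0=\reach(M)\in[0,\infty]$. The notation $f\asymp g$ means that $f/g$ stays between two positive constants near $0$.

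We use the following facts from \cite[Theorem 4.8 and Corollary 4.9]{fed}. Let $K$ be compact and let $r$ be finite, with $0<r\le\reach(K)$. If $0<d(x,K)<r$, $p=\pi_K(x)$ and $\xi=(x-p)/\|x-p\|$, then
\begin{equation}\label{normal}
\langle \xi,y-p\rangle\le\frac{\|y-p\|^2}{2r}\quad (y\in K),\qquad d(p+s\xi,K)=s\quad(0\le s\le r).
\end{equation}
For $0<t<r$, the map $\pi_K$ is $r/(r-t)$-Lipschitz on $B(K,t)$, and $\reach(B(K,t))\ge r-t$.

\begin{defn}
For $t\ge0$ let
$$R_M(t)=\sup\{\reach(K): K\subset\R^d\text{ compact},\ d_H(K,M)\le t\}.$$
When $r_0<\infty$, the \emph{modulus} of $M$ is $\omega_M(t)=R_M(t)-r_0$.
\end{defn}

The two results below are proved in the Appendix. The main point of the first is part (c), by which multiplying $t$ by a constant does not change the order of $\omega_M(t)$.

\begin{teo}\label{geom}
Let $M\subset\R^d$ be compact.
\begin{enumerate}[(a)]
\item $R_M(t)\to r_0$ as $t\to0$.
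\item If $0<r_0<\infty$, then $\omega_M(t)\ge r_0t/\diam(M)$.
\item If $0<r_0<\infty$, $0<\delta\le t\le r_0/100$ and $\omega_M(t)\le r_0/2$, then
$$\frac{\omega_M(t)}{t}\le 54\,\frac{\omega_M(\delta)}{\delta}+144.$$
\end{enumerate}
In particular, if $0<r_0<\infty$, then $\omega_M\asymp\varphi$ for some positive, nondecreasing, concave function $\varphi$ with $\varphi(0+)=0$.
\end{teo}

The second is a perturbed form of the midpoint inequality of \cite[Lemma 1]{boi}, on which \cite{cot} is based. Let $G(\ell,h)=(\ell^2+h^2)/(2h)$, the radius of a circular arc with chord $2\ell$ and height $h$.

\begin{lem}\label{mid}
Let $a,b\in M$, $\ell=\|a-b\|/2$ and $0<h\le d((a+b)/2,M)$. Then
$$R_M(t)\le G(\ell,h)(1+9t/h),\qquad 0\le t\le h/4.$$
If $a\ne b$ lie on the boundary of an open ball of radius $r$ that does not meet $M$, one may take $h=r-\sqrt{r^2-\ell^2}$, and then $G(\ell,h)=r$.
\end{lem}

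Our estimator rests on the following extension theorem.

\begin{lem}[Wells \cite{wells}, see also \cite{leg}]\label{wells}
Let $E\subset\R^d$ be finite and $\rho>0$. Suppose that $f_z\in\R$ and $g_z\in\R^d$, $z\in E$, satisfy
\begin{equation}\label{W}
f_y-f_z\le\frac12\langle g_y+g_z,y-z\rangle+\frac{\|y-z\|^2}{4\rho}-\frac\rho4\|g_y-g_z\|^2\qquad\text{for all }y\neq z\text{ in }E.
\end{equation}
Then there is $F:\R^d\to\R$ with $(1/\rho)$-Lipschitz gradient such that $F(z)=f_z$ and $\nabla F(z)=g_z$ for all $z\in E$.
\end{lem}

\section{Estimation of the reach}\label{estimation}

The data are a finite set $\X=\{X_1,\dots,X_n\}\subset\R^d$ and a number $\delta>0$, meant as a bound for $d_H(\X,M)$. Some such bound is needed, as it is in \cite{cfm,cot}, since $M$ could be $\X$ itself.

Put $u(x)=d(x,\X)$. For $x\notin\X$, let $\nu_x$ be the unit vector pointing to $x$ from a nearest sample point, with ties broken by the smallest index. Let $\Lambda=(2\delta/\sqrt d)\,\mathbb Z^d$, so that every point of $\R^d$ is within $\delta$ of $\Lambda$, and let
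$$E_\rho=\{z\in\Lambda:|u(z)-\rho|\le6\delta\}.$$

\begin{defn}
A radius $\rho\ge50\delta$ is \emph{admissible} if the following two conditions hold.
\begin{enumerate}[(A)]
\item For each $y\in\Lambda$ with $\delta<u(y)\le\rho+6\delta$ there is $z\in\Lambda$ such that
$$\|z-y\|\le\rho-14\delta\quad\text{and}\quad u(z)\ge u(y)+\rho-18\delta.$$
\item There are $f_z\in\R$ and $g_z\in\R^d$, $z\in E_\rho$, that satisfy \eqref{W} on $E_\rho$ and
\begin{equation}\label{B}
|f_z-(u(z)-\rho)|\le2\delta,\qquad\|g_z\|\le1,\qquad\langle g_z,\nu_z\rangle\ge1-12\delta/\rho.
\end{equation}
\end{enumerate}
\end{defn}

The estimator, with the convention $\min\emptyset=\infty$, is
$$\hat r_n=2\min\big\{\rho\in\{50\delta,51\delta,52\delta,\dots\}:\rho\text{ is not admissible}\big\}.$$

Condition (A) detects holes in the set that are too small to hold a ball of radius $\rho$. Condition (B) asks for a hypersurface, at distance about $\rho$ from the sample, along which balls of radius about $\rho$ roll on both sides. It is a system of convex quadratic inequalities. The natural requirement in (B) would be a lower bound on $\|g_z\|$, which is not convex. However, $\nu_z$ makes an angle of order at most $(\delta/\rho)^{1/2}$ with the true normal, so that replacing $\|g_z\|$ by $\langle g_z,\nu_z\rangle$ costs only a term of order $\delta/\rho$.

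Our main result is the following. Its proof is in the Appendix.

\begin{teo}\label{main}
Let $M\subset\R^d$ be compact and let $d_H(\X,M)\le\delta$. Then
\begin{equation}\label{main1}
r_0\le\hat r_n\le R_M(25\delta)+100\delta.
\end{equation}
In particular $\hat r_n\to r_0$ as $\delta\to0$, whatever the value of $r_0\in[0,\infty]$. If $0<r_0<\infty$, and $\delta$ is so small that $25\delta\le r_0/100$ and $\omega_M(25\delta)\le r_0/2$, then
\begin{equation}\label{main2}
0\le\hat r_n-r_0\le C\big(\omega_M(\delta)+\delta\big)\le C\Big(1+\frac{\diam(M)}{r_0}\Big)\omega_M(\delta),
\end{equation}
where $C$ is an absolute constant.
\end{teo}

For random samples we use the standardness condition of \cite{crc}, with an arbitrary exponent $k$ so as to include sets of lower dimension.

\begin{cor}\label{iid}
Let $X_1,X_2,\dots$ be iid with a distribution $P$ whose support $M$ is compact, with $0<r_0<\infty$. Suppose that, for some $k,\eta,\lambda>0$,
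\begin{equation}\label{standard}
P(\Bc(x,\eps))\ge\eta\eps^k\qquad\text{for all }x\in M,\ 0<\eps\le\lambda.
\end{equation}
Compute $\hat r_n$ with $\delta=\delta_n$, where $\delta_n\to0$ and $\delta_n\ge2(3\log n/(\eta n))^{1/k}$. Then, almost surely, for all large $n$ we have $d_H(\X,M)\le\delta_n$ and
$$r_0\le\hat r_n\le r_0+C\big(\omega_M(\delta_n)+\delta_n\big).$$
\end{cor}

\begin{proof}
Take a maximal $(\delta_n/2)$-separated subset of $M$. The balls of radius $\delta_n/5$ around its points are disjoint, so it has $O(n)$ points by \eqref{standard}. If $d_H(\X,M)>\delta_n$, the ball of radius $\delta_n/2$ around one of these points contains no observation. The probability of this is at most $O(n)\exp(-n\eta(\delta_n/2)^k)=O(n^{-2})$. Now apply the Borel--Cantelli lemma and Theorem \ref{main}.
\end{proof}

\begin{rem}\label{cost}
Testing a radius $\rho$ involves at most $C_d\,n(\rho/\delta)^d$ lattice points. We show in the Appendix that (B) can be tested by the ellipsoid method without affecting Theorem \ref{main}. For fixed $d$ and any cut-off $r_{\max}$, the number of arithmetic operations needed to obtain $\min\{\hat r_n,r_{\max}\}$ is then polynomial in $n$, $r_{\max}/\delta$ and $\log(2+\diam(\X)/\delta)$.
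\end{rem}

\begin{rem}
Since $\X\subset M$ is not required, Theorem \ref{main} also applies to a fine net of any preliminary estimator of $M$. One may then take $\delta$ of the order of its Hausdorff error. For a uniform sample from a smooth domain, the $r$-convex hull gives $\delta$ of order $(\log n/n)^{2/(d+1)}$, see \cite{rc}.
\end{rem}

\section{Limits of estimability}\label{limits}

We first show that \eqref{main2} cannot be improved on any set. Call a function $T(\X,\delta)$ an \emph{upper estimator} if $T(\X,\delta)\ge\reach(K)$ for every compact $K$ with $d_H(\X,K)\le\delta$. Call it a \emph{noiseless upper estimator} if this is required only when also $\X\subset K$. By \eqref{main1}, $\hat r_n$ is an upper estimator. The bound in \cite{cot} is a noiseless upper estimator. The following is the argument of \cite{don,dl} in our setting.

\begin{teo}\label{lower}
Let $0<r_0<\infty$, let $\delta$ be as small as required for \eqref{main2}, and let $d_H(\X,M)\le\delta/2$.
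\begin{enumerate}[(a)]
\item Every upper estimator satisfies $T(\X,\delta)-r_0\ge\omega_M(\delta/2)$. In particular, $\hat r_n-r_0\asymp\omega_M(\delta)$.
\item If $\X\subset M$, every noiseless upper estimator satisfies $T(\X,\delta)-r_0\ge\omega_M(\delta/4)-\delta/4$.
\item For an arbitrary estimator $T$ there is a compact $K$ with $d_H(K,M)\le\delta/2$ and $\reach(K)\ge r_0$ such that
$$|T(\X,\delta)-\reach(K)|\ge\tfrac13\omega_M(\delta/2)\ge c_M|\hat r_n-\reach(K)|,$$
where $c_M>0$ depends only on $\diam(M)/r_0$.
\end{enumerate}
In cases (a) and (b), for an absolute constant $C'$,
\begin{equation}\label{dominate}
\hat r_n-r_0\le C'\big(T(\X,\delta)-r_0+\delta\big).
\end{equation}
\end{teo}

\begin{proof}
Theorem \ref{geom}(c) gives $\omega_M(\delta)\le216\,\omega_M(\delta/4)+144\delta$. Hence \eqref{main2} yields
\begin{equation}\label{quarter}
\hat r_n-r_0\le C''\big(\omega_M(\delta/4)+\delta\big)\le C''\Big(1+\frac{2\diam(M)}{r_0}\Big)\omega_M(\delta/2)
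\end{equation}
with $C''$ absolute, where the last step uses Theorem \ref{geom}(b).

If $d_H(K,M)\le\delta/2$, then $d_H(K,\X)\le\delta$. This and \eqref{main2}, together with Theorem \ref{geom}, give (a). For (b), let $d_H(K,M)\le\delta/4$ and $K'=B(K,\delta/4)$. Then $\X\subset M\subset K'\subset B(\X,\delta)$, so $T(\X,\delta)\ge\reach(K')\ge\reach(K)-\delta/4$. In both cases \eqref{dominate} follows from \eqref{quarter}.

For (c), choose $K_1$ within $\delta/2$ of $M$ with $\reach(K_1)\ge r_0+\frac23\omega_M(\delta/2)$. The first inequality holds for $K=M$ or for $K=K_1$. For either choice $r_0\le\reach(K)\le\hat r_n$, so the second follows from \eqref{quarter}.
\end{proof}

It was conjectured in the concluding section of \cite{cfm} that no rate is valid for all sets of positive reach. It is known from \cite{aa19} that the minimax risk does not tend to zero without a bound on third derivatives, but in such a statement the bad set changes with $n$. The conjecture asks for a fixed set. We find one in the following family, which will be used again in Section \ref{examples}.

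Let $d\ge2$ and $e_k=(\cos2^{-k},\sin2^{-k},0,\dots,0)$, $k\ge0$. Given $a_k\in[1,2]$ and $0<\theta_k\le2^{-k}/10$, put $c_k=(2-a_k)e_k/\cos\theta_k$. Let $D$ be the closed convex hull of $\Bc(0,2)$ and all the balls $\Bc(c_k,a_k)$, and set
\begin{equation}\label{family}
M=\Bc(0,7)\setminus\inte(D).
\end{equation}
The caps $V_k=\{v:\|v\|=1,\ \langle v,e_k\rangle\ge\cos\theta_k\}$ are pairwise disjoint. Therefore the support function of $D$ on the unit sphere is
\begin{equation}\label{support}
h_D(v)=2+\sum_{k\ge0}(2-a_k)\Big(\frac{\langle v,e_k\rangle}{\cos\theta_k}-1\Big)_+ ,
\end{equation}
with at most one non-zero term. In particular $D\subset\Bc(0,3)$.

\begin{lem}\label{dents}
The set \eqref{family} has the following properties.
\begin{enumerate}[(i)]
\item It contains $c_k+a_kV_k$ and does not meet $\Bo(c_k,a_k)$. Its reach is $\inf_ka_k$.
\item Any two of its points are joined by a shortest path in $M$, and the uniform distribution on $M$ satisfies \eqref{standard} with exponent $d$.
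\item If $M'$ is built in the same way from $D'$, then $d_H(M,M')\le\sup_v|h_D(v)-h_{D'}(v)|$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $v\in V_k$ we have $h_D(v)=\langle c_k,v\rangle+a_k$, so $c_k+a_kv\in\partial D\subset M$. Also $\Bo(c_k,a_k)\subset\inte(D)$. Thus $c_k$ has several nearest points in $M$, and $r_0\le a:=\inf_ka_k$. Conversely, $D$ is the sum of $\Bc(0,a)$ and a compact convex set, namely the closed convex hull of the same balls with radii reduced by $a$. Let $x\in\inte(D)$ with $s=d(x,M)<a$, and let $y\in\partial D$ be a nearest point. Then $y\in\Bc(z,a)\subset D$ for some $z$. The balls $\Bc(x,s)$ and $\Bc(z,a)$ touch a supporting hyperplane of $D$ at $y$ from the same side. Hence $\Bc(x,s)\setminus\{y\}\subset\Bo(z,a)\subset\inte(D)$, and $y$ is unique. Points outside $\Bc(0,7)$ also have a unique nearest point.

(ii) Radial segments and arcs of the outer sphere join any two points by a path of finite length. Since $M$ is compact, a shortest path exists. Next, each $x\in M$ lies in a unit ball contained in $M$. Indeed, take a ball externally tangent to $D$ if $d(x,D)<1$, the ball $\Bc(6x/\|x\|,1)$ if $\|x\|>6$, and $\Bc(x,1)$ otherwise. So $M\cap\Bc(x,\eps)$ contains a ball of radius $\eps/2$ for $\eps\le2$.

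(iii) For $x\in\Bc(0,7)$ we have $d(x,M)=\big(\min_{\|v\|=1}(h_D(v)-\langle x,v\rangle)\big)_+$, and similarly for $M'$.
\end{proof}

\begin{teo}\label{slow}
Let $d\ge2$, let $T_n=T_n(X_1,\dots,X_n)$ be any sequence of estimators, and let $0<\beta_n\to0$. There is a set $M$ of the form \eqref{family}, with $1\le r_0\le2$, such that for iid uniform observations on $M$,
$$\limsup_{n\to\infty}\ \mathbb P\big(|T_n-r_0|>\beta_n\big)=1.$$
\end{teo}

\begin{proof}
We use a diagonal construction, as is usual for slow rates (compare \cite{dev}). We choose inductively $a_k$, $\theta_k$, increasing integers $n_k$, and nested non-degenerate closed intervals $I_k$, starting from $I_0=[1,2]$.

Suppose that $I_k$ and $a_j,\theta_j,n_j$ for $j<k$ are given. Let $M_k$ be the set \eqref{family} with these parameters and with $a_j=2$ for $j\ge k$, and let $P_k$ be uniform on $M_k$. Take $k+1$ disjoint non-degenerate closed subintervals $J$ of $I_k$. Choose $n_k$ so large that $2\beta_{n_k}$ is smaller than the distance between any two of them. The events $\{d(T_{n_k},J)\le\beta_{n_k}\}$ are then disjoint. So one of the subintervals, which we call $I_{k+1}$, satisfies
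$$P_k^{\otimes n_k}\big(d(T_{n_k},I_{k+1})\le\beta_{n_k}\big)\le\frac1{k+1}.$$
Put $a_k=\max I_{k+1}$. By \eqref{support}, the volume of $M_k\setminus M_{k+1}$ tends to zero with $\theta_k$. Choose $\theta_k$ so that the total variation distance between $P_k$ and $P_{k+1}$ is at most $2^{-k}/n_k$.

Let $M$ be the set given by the full sequences, and let $P$ be uniform on $M$. By Lemma \ref{dents}, $r_0=\inf_ka_k$ belongs to every $I_k$. The support functions converge uniformly, so $P_k\to P$ in total variation. The distance between $P_k^{\otimes n_k}$ and $P^{\otimes n_k}$ is therefore at most $n_k\sum_{j\ge k}2^{-j}/n_j\le2^{1-k}$, and
\[
P^{\otimes n_k}\big(|T_{n_k}-r_0|\le\beta_{n_k}\big)\le\frac1{k+1}+2^{1-k}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{rem}
It follows that the rates in Theorem 2 and Corollary 1 of \cite{cfm} do not hold as stated. By Lemma \ref{dents}, all the sets \eqref{family} satisfy their hypotheses. With $\eps_n=n^{-1/(4d)}$, that theorem would give an error of at most $4\eps_n$ on each of these sets, almost surely for large $n$, contrary to Theorem \ref{slow}. The proof in \cite{cfm} discards the pairs with $\|x-y\|<2r_0(1-\eps_n)$. For those pairs the arc-length inequality is known with radius $r_0$, but it is needed with a possibly larger radius. Our argument concerns only the rate, and not the consistency of their estimator.
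\end{rem}

\section{Some examples}\label{examples}

By Theorems \ref{main} and \ref{lower}, finding the rate for a set is the geometric problem of evaluating $\omega_M$. In this section $0<r_0<\infty$.

\subsection{Example 1: the known rates}

Suppose that some point has two nearest points in $M$ at distance $r_0$. This covers bottlenecks, and also annuli. Lemma \ref{mid} and Theorem \ref{geom}(b) give $\omega_M(t)\asymp t$.

The $\beta$-reach of \cite{cot}, written $\reach_\beta(M)$, is the infimum of $G(\|a-b\|/2,h)$ over the pairs $a,b\in M$ with $h=d((a+b)/2,M)\ge\beta$. By Lemma \ref{mid},
$$R_M(t)\le\reach_\beta(M)(1+9t/\beta),\qquad t\le\beta/4.$$
The regularity condition in \cite{cot} includes $\reach_\beta(M)=r_0+O(\beta)$. Taking $\beta=t^{1/2}$ then gives $\omega_M(t)=O(t^{1/2})$.

Finally, let $M$ be a compact $\mathcal C^j$ submanifold without boundary, with $j\in\{3,4\}$. By \cite[Theorem 3.4]{aa19}, either the reach is attained at a bottleneck, or the second fundamental form satisfies $\|\mathrm{II}_p(v,v)\|=1/r_0$ for some $p\in M$ and some unit tangent vector $v$. In the second case, write $M$ near $p$ as a graph over its tangent space, and let $a,b$ be the points above $\pm sv$. Their midpoint is $p+s^2\mathrm{II}_p(v,v)/2+O(s^j)$, whose distance to $M$ is $h=s^2/(2r_0)+O(s^j)$. Moreover $\ell^2=s^2+O(s^4)$. Lemma \ref{mid} gives $\omega_M(t)=O(s^{j-2}+t/s^2)$, and the choice $s=t^{1/j}$ yields $\omega_M(t)=O(t^{1-2/j})$. These exponents, $1/3$ and $1/2$, correspond to the rates in \cite{bere}. In particular, $\hat r_n$ does attain the exponent $1/3$ of \cite{cfm} on $\mathcal C^3$ manifolds.

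\subsection{Example 2: every concave rate occurs}

Let $d\ge2$, and let $\varphi$ be concave and nondecreasing on $[0,1]$ and positive on $(0,1]$, with $\varphi(0)=\varphi(0+)=0$. We construct a set with $\omega_M\asymp\varphi$, which is the converse of the last statement of Theorem \ref{geom}. We may assume that $\varphi(1)=1/2$. Let
$$\eta_k=\sup_{0\le s\le1}\big(\varphi(s)-4^ks\big)\in[0,1/2],$$
and let $M$ be the set \eqref{family} with $a_k=1+\eta_k$ and $\theta_k=2^{-k}/10$. Since $\eta_k\to0$, we have $r_0=1$.

Fix $0<t\le1$ and replace each $a_k$ by $\max\{a_k,1+\varphi(t)\}$. This increases $a_k$ by at most $4^kt$. Since $1/\cos\theta_k-1\le\theta_k^2\le4^{-k}$, the function \eqref{support} changes by at most $t$. Lemma \ref{dents} gives $\omega_M(t)\ge\varphi(t)$.

For the opposite bound, note that $\varphi(t)/t\ge1/2$. The least $k\ge0$ with $4^k\ge\varphi(t)/t$ therefore satisfies $4^kt\le4\varphi(t)$. It also satisfies $\eta_k\le\varphi(t)$, because $\varphi(s)\le\varphi(t)$ for $s\le t$ and $\varphi(s)\le4^ks$ for $s\ge t$. Apply Lemma \ref{mid} to the ball $\Bo(c_k,a_k)$ and two opposite points of the rim of $c_k+a_kV_k$. Here $h=a_k(1-\cos\theta_k)\ge4^{-k}/300$, so $t/h\le1200\varphi(t)$. For small $t$ we obtain $\omega_M(t)\le\eta_k+9a_kt/h=O(\varphi(t))$.

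\subsection{Example 3: a helix}

The midpoint method of \cite{cot} bounds the distance from a point to $M$ from below by its distance to the sample minus $\delta$. It gives
$$T^{\rm mid}=\inf\Big\{G\Big(\frac{\|a-b\|}2,\ u\Big(\frac{a+b}2\Big)-\delta\Big):a,b\in\X,\ u\Big(\frac{a+b}2\Big)>\delta\Big\}.$$
Let $M=\{(\cos s,\sin s,s):0\le s\le1\}\subset\R^3$. We show that $r_0=2$ and that, for all $\X\subset M$ with $d_H(\X,M)\le\delta/2$,
\begin{equation}\label{helix}
T^{\rm mid}-r_0\ge\sqrt{\delta/3},\qquad\text{whereas}\qquad\hat r_n-r_0\asymp\delta.
\end{equation}

\emph{The reach.} By \cite[Theorem 4.18]{fed}, $1/r_0$ is the supremum of $2\Delta/\|b-a\|^2$ over $a\ne b$ in $M$, where $\Delta$ is the distance from $b-a$ to the tangent cone at $a$. Let the parameters of $a$ and $b$ differ by $s\in(0,1]$, and put $p=1-\cos s$ and $q=s^2/2$. The chord makes an acute angle with the tangent half-line that points towards $b$ along the curve. Hence, also when $a$ is an endpoint,
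$$\Delta^2=p^2+(s-\sin s)^2/2,\qquad\|b-a\|^2=2(p+q).$$
The inequality $\Delta\le\|b-a\|^2/4$ is equivalent to $2(s-\sin s)^2\le(q-p)(q+3p)$. It holds because the left side is at most $s^6/18$, while the right side is at least $\frac{29}{720}s^4\cdot\frac{15}8s^2$. Since $2\Delta/\|b-a\|^2\to1/2$ as $s\to0$, we get $r_0=2$.

\emph{The midpoint method.} Consider a pair in the definition of $T^{\rm mid}$ whose parameters differ by $2s$. Then $\ell^2=\sin^2s+s^2$, and the midpoint is within $p=1-\cos s$ of $M$. So the second argument of $G$ is at most $p-\delta/2$. The function $G(\ell,\cdot)$ is convex and decreasing on $(0,\ell]$, and
$$G(\ell,p)=1+\frac{(s/2)^2}{\sin^2(s/2)}\ge2+\frac{s^2}{12},\qquad-\frac{\partial G}{\partial h}(\ell,p)=\frac{\ell^2-p^2}{2p^2}\ge\frac{s^2}{2p^2}\ge\frac2{s^2}.$$
The value for this pair is thus at least $2+s^2/12+\delta/s^2\ge2+\sqrt{\delta/3}$.

\emph{The modulus.} It remains to prove that $\omega_M(t)=O(t)$. Let $\gamma:[0,L]\to M$, $L=\sqrt2$, be the parametrization by arc length, so that $\|\gamma''\|=1/2$. Let $t\le1$ be small, $d_H(K,M)\le t$ and $2<r<\reach(K)$. The constants below do not depend on $K$ or $r$.

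The projections $\pi_K$ and $\pi_M$ are $(1+t)$-Lipschitz on $B(K,t)$ and $B(M,t)$ respectively. So $\pi_K\circ\gamma$ has length at most $(1+t)L$. Let $\sigma:[0,L']\to K$ be a unit-speed shortest path with the same endpoints. Then $L'\le(1+t)L$. The function $\theta=\gamma^{-1}\circ\pi_M\circ\sigma$ is $(1+t)$-Lipschitz, with $\theta(0)=O(t)$ and $\theta(L')=L+O(t)$. Comparing $\theta(s)$ with both endpoint values gives $L'=L+O(t)$ and $\theta(s)=s+O(t)$. Therefore
\begin{equation}\label{close}
\|\sigma(s)-\gamma(s)\|=O(t)\quad\text{uniformly on }[L/3,2L/3].
\end{equation}

Next, $\sigma'$ is Lipschitz and $\|\sigma''\|\le1/r$ almost everywhere. This is known (see \cite{lyt}), and we recall a short argument. By \cite[Theorem 1]{boi}, points $a,b\in K$ with $\|a-b\|<2r$ are joined in $K$ by a path of length at most $2r\arcsin(\|a-b\|/2r)$. For small $h$ this gives
$$\|\sigma(s+h)-\sigma(s-h)\|^2\ge4r^2\sin^2(h/r)\ge4h^2-\frac{4h^4}{3r^2}.$$
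By the parallelogram law, $\|\sigma(s+h)-2\sigma(s)+\sigma(s-h)\|^2\le4h^4/(3r^2)$, so $\sigma'$ is Lipschitz. Where $\sigma''(s)$ exists, the left side of the display equals $4h^2-\frac43\|\sigma''(s)\|^2h^4+o(h^4)$, and the claim follows.

Fix a smooth $\phi\ge0$ with integral $1$ and support in $(L/3,2L/3)$, and let $W=2\phi\gamma''$. Integrating by parts and using \eqref{close},
$$\frac1r\ge\int\langle\sigma'',W\rangle=\int\langle\sigma,W''\rangle=\int\langle\gamma,W''\rangle+O(t)=\int\langle\gamma'',W\rangle+O(t)=\frac12+O(t).$$
Hence $r\le2+O(t)$. With Theorem \ref{geom}(b) we get $\omega_M(t)\asymp t$, and \eqref{helix} follows from Theorem \ref{lower}(a).

\section{Concluding remarks}

When a set is known up to Hausdorff distance $\delta$, the accuracy with which its reach can be bounded from above is of order $\omega_M(\delta)$. One estimator, computed by convex programming, attains this order on every compact set of finite positive reach. The possible orders are exactly the concave moduli, from $\delta$ itself to arbitrarily slow ones.

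The optimality refers to this deterministic model, and for noiseless samples it holds up to the additive term $\delta$ in \eqref{dominate}. We do not claim that Corollary \ref{iid} is minimax over particular classes of distributions. If all competing sets are known to be smooth manifolds, the estimator of \cite{abl} can exploit that knowledge and converge faster.

The cost of our method grows exponentially with $d$, while that of the midpoint method grows linearly, and we have not optimized the constants. It would be interesting to know whether the order $\omega_M(\delta)$ can be attained at a cost governed by the dimension of $M$ alone.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{main}}

For $\rho,\tau>0$, let $\F(\rho,\tau)$ be the class of differentiable functions $F:\R^d\to\R$ such that
\begin{equation}\label{taylor}
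-\frac{\|y-x\|^2}{2\tau}\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac{\|y-x\|^2}{2\rho}\qquad\text{for all }x,y.
\end{equation}
A function with $(1/\rho)$-Lipschitz gradient belongs to $\F(\rho,\rho)$. Conversely, the values $f_z$ and gradients $g_z$ of any $F\in\F(\rho,\rho)$ satisfy \eqref{W}. To see this, compare the lower bound \eqref{taylor} based at $y$ with the upper bound based at $z$, at the point $(y+z)/2+\rho(g_y-g_z)/2$.

The first lemma passes from sets to functions, and the second goes back. Unequal radii will be needed for Theorem \ref{geom}.

\begin{lem}\label{potential}
Let $0<\rho\le\tau$, $r=\rho+\tau$, and let $K$ be compact with $\reach(K)\ge r$. Define $\psi$ on $[0,\infty)$ by
$$\psi(\rho)=0,\qquad\psi'(s)=\min\{s/\rho,\ (r-s)_+/\tau\},$$
and let $F(x)=\psi(d(x,K))$.
\begin{enumerate}[(i)]
\item $F\in\F(\rho,\tau)$ and $\|\nabla F\|\le1$.
\item Let $A$ be compact with $d_H(A,K)\le t\le\rho/50$, and let $|d(x,A)-\rho|\le6t$. If $a$ is a nearest point to $x$ in $A$ and $\nu=(x-a)/\|x-a\|$, then
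$$|F(x)-(d(x,A)-\rho)|\le\tfrac32t,\qquad\langle\nabla F(x),\nu\rangle\ge1-11.6\,t/\rho.$$
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\chi(s)=\psi((r-s)_+)$. The functions $s^2/(2\rho)-\psi(s)$ and $s^2/(2\tau)+\chi(s)$ have derivatives
$$\Big(\frac s\rho-\frac{(r-s)_+}\tau\Big)_+\quad\text{and}\quad\Big(\frac s\tau-\frac{(r-s)_+}\rho\Big)_+,$$
which are continuous, nondecreasing and zero at the origin. Their compositions with the norm are therefore convex and $\mathcal C^1$. So $\psi(\|\cdot-a\|)$ satisfies the upper inequality in \eqref{taylor} for every $a$, and $\chi(\|\cdot-b\|)$ satisfies the lower one for every $b$. Since $\psi$ is nondecreasing, we have $\psi(0)\le F\le\psi(r)$ and
$$\chi(\|y-b\|)\le F(y)\le\psi(\|y-a\|)\qquad\text{whenever }a\in K,\ d(b,K)\ge r.$$
At each point $x$, one of these upper bounds and one of these lower bounds is attained. If $x\in K$, use $a=x$ and the constant $\psi(0)$. If $d(x,K)\ge r$, use $b=x$ and the constant $\psi(r)$. Otherwise use $a=p$ and $b=p+r\xi$, in the notation of \eqref{normal}. Thus $F$ lies between two $\mathcal C^1$ functions that agree at $x$. It is differentiable at $x$ with their common gradient, and it inherits both inequalities in \eqref{taylor}. Finally, $F$ is $1$-Lipschitz because $0\le\psi'\le1$.

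(ii) Write $\alpha=d(x,A)$ and $v=d(x,K)$. Then $|\alpha-v|\le t$ and $|v-\rho|\le7t$, so $0<v<r$. As $\tau\ge\rho$, we have $1-|s-\rho|/\rho\le\psi'(s)\le1$ for all $s$. Hence $|\psi(v)-(v-\rho)|\le49t^2/(2\rho)\le t/2$, which gives the first bound.

Let $\xi=(x-\pi_K(x))/v$, so that $\nabla F(x)=\psi'(v)\xi$, and let $b=x+(r-v)\xi$. By \eqref{normal}, $d(b,K)=r$, and so $\|b-a\|\ge r-t$. Since $b-a=\alpha\nu+(r-v)\xi$,
$$(r-t)^2\le(\alpha+r-v)^2-2\alpha(r-v)(1-\langle\xi,\nu\rangle).$$
Now $0<\alpha+r-v\le r+t$, so $(r-v)(1-\langle\xi,\nu\rangle)\le2rt/\alpha$. Using $\psi'(v)\le(r-v)/\tau$, $r\le2\tau$ and $\alpha\ge0.88\rho$, we get
$$\psi'(v)(1-\langle\xi,\nu\rangle)\le4t/\alpha\le4.6\,t/\rho.$$
Together with $\psi'(v)\ge1-7t/\rho$, this gives the second bound.
\end{proof}

\begin{lem}\label{certificate}
Let $A$ be compact, $F\in\F(\rho,\tau)$, $w>0$ and $0<m\rho\le\rho-w$. Suppose that $F(x)<0$ when $d(x,A)=\rho-w$, that $F(x)>0$ when $d(x,A)=\rho+w$, and that $\|\nabla F\|\ge m$ on $S=\{x:|d(x,A)-\rho|\le w\}$. Then there is a compact set $K$ with
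$$A\subset K,\qquad B(K,m\rho)\subset B(A,\rho+w),\qquad\reach(K)\ge m(\rho+\tau).$$
\end{lem}

\begin{proof}
Consider the compact sets
$$\Omega=B(A,\rho-w)\cup\{x\in S:F(x)\le0\},\qquad K=\{y:\Bc(y,m\rho)\subset\Omega\}.$$
We have $A\subset K$ and $B(K,m\rho)\subset\Omega\subset B(A,\rho+w)$, so only the reach needs proof.

By the sign conditions, $\partial\Omega$ lies in the open set $\{x:|d(x,A)-\rho|<w\}$, where $\Omega$ coincides with $\{F\le0\}$. Hence $F=0$ on $\partial\Omega$. For $x\in\partial\Omega$ put
$$\xi_x=\nabla F(x)/\|\nabla F(x)\|,\qquad a_x=x-m\rho\,\xi_x,\qquad b_x=x+m\tau\,\xi_x.$$
If $y\in\Bo(a_x,m\rho)$, then $\langle\xi_x,y-x\rangle<-\|y-x\|^2/(2m\rho)$, and \eqref{taylor} gives $F(y)<0$. In the same way $F>0$ on $\Bo(b_x,m\tau)$. So neither ball meets $\partial\Omega$. Both are connected, and looking at their points near $x$ we find
\begin{equation}\label{rolling}
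\Bo(a_x,m\rho)\subset\Omega,\qquad\Bo(b_x,m\tau)\cap\Omega=\emptyset.
\end{equation}
Let $r=m(\rho+\tau)=\|a_x-b_x\|$. By \eqref{rolling}, $a_x\in K$ and $\Bo(b_x,r)\cap K=\emptyset$. Therefore every point of the segment $[a_x,b_x)$ has $a_x$ as its only nearest point in $K$.

It suffices to show that every $z$ with $0<d(z,K)<r$ lies on such a segment. Let $x$ be a nearest point to $z$ in $\partial\Omega$ and $s=\|z-x\|$. The case $s=0$ is clear. If $z\in\inte(\Omega)$, then $s<m\rho$ because $z\notin K$. The open balls $\Bo(z,s)\subset\Omega$ and $\Bo(b_x,m\tau)$ are disjoint and have $x$ as a common boundary point. So they are tangent, and $z=x-s\xi_x$. If $z\notin\Omega$, then $s\le d(z,K)-m\rho<m\tau$, since $B(K,m\rho)\subset\Omega$. Now $\Bo(z,s)$ and $\Bo(a_x,m\rho)$ are disjoint, and the same reasoning gives $z=x+s\xi_x$. In each case $z\in[a_x,b_x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
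Let $\rho\ge50\delta$.

\emph{Step 1: if $2\rho\le r_0$, then $\rho$ is admissible.} Let $F$ be the function of Lemma \ref{potential} for $K=M$ and $\tau=\rho$. Its values and gradients on $E_\rho$ satisfy \eqref{W}. By the same lemma with $A=\X$ and $t=\delta$, they satisfy \eqref{B}. This proves (B).

Let $y$ be as in (A) and $s=d(y,M)$. Then $0<u(y)-\delta\le s\le\rho+7\delta$. Move $y$ a distance $\rho-15\delta$ directly away from $\pi_M(y)$, to a point $y'$. Since $s+\rho-15\delta\le2\rho$, \eqref{normal} gives $d(y',M)=s+\rho-15\delta$. A lattice point $z$ within $\delta$ of $y'$ satisfies $\|z-y\|\le\rho-14\delta$ and
$$u(z)\ge d(y',M)-2\delta\ge u(y)+\rho-18\delta.$$

\emph{Step 2: if $\rho$ is admissible, there is a compact set $K$ with}
\begin{equation}\label{witness}
\X\subset K\subset B(\X,24\delta),\qquad\reach(K)\ge2\rho-26\delta.
\end{equation}
Extend a solution of (B) by Lemma \ref{wells} to a function $F$ with $(1/\rho)$-Lipschitz gradient. Let $|u(x)-\rho|\le5\delta$, and let $z\in\Lambda$ be within $\delta$ of $x$. Then $z\in E_\rho$, and \eqref{B} gives
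$$|F(x)-(u(x)-\rho)|\le|F(x)-f_z|+2\delta+|u(z)-u(x)|\le4\delta+\frac{\delta^2}{2\rho}<5\delta,$$
$$\|\nabla F(x)\|\ge\|g_z\|-\delta/\rho\ge1-13\delta/\rho.$$
So Lemma \ref{certificate} applies with $A=\X$, $\tau=\rho$, $w=5\delta$ and $m=1-13\delta/\rho$. It provides $K\supset\X$ with $\reach(K)\ge2\rho-26\delta$ and
\begin{equation}\label{incl}
B(K,\rho-13\delta)\subset B(\X,\rho+5\delta).
\end{equation}
Let $x\in K$ and let $y\in\Lambda$ be within $\delta$ of $x$. By \eqref{incl}, $u(y)\le\rho+6\delta$. If $u(y)>\delta$, take $z$ as in (A). Then $\|z-x\|\le\rho-13\delta$, and \eqref{incl} gives
$$u(y)+\rho-18\delta\le u(z)\le\rho+5\delta.$$
Thus $u(y)\le23\delta$ in all cases, and $u(x)\le24\delta$. This proves \eqref{witness}.

\emph{Step 3: conclusion.} Step 1 gives $\hat r_n\ge r_0$. The set in \eqref{witness} is within $25\delta$ of $M$, so every admissible $\rho$ satisfies $2\rho\le R_M(25\delta)+26\delta$. If $\hat r_n=\infty$, it follows that $R_M(25\delta)=\infty$. Otherwise either $\hat r_n=100\delta$, or $\hat r_n/2-\delta$ is admissible and $\hat r_n\le R_M(25\delta)+28\delta$. This proves \eqref{main1}.

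The remaining statements use Theorem \ref{geom}, whose proof below does not depend on them. Part (a) gives the convergence. Part (c) with $t=25\delta$ gives $\omega_M(25\delta)\le1350\,\omega_M(\delta)+3600\,\delta$, and hence the first upper bound in \eqref{main2}. Part (b) gives the second.
\end{proof}

\begin{proof}[Justification of Remark \ref{cost}]
Condition (A) is a finite search. For (B), rescale so that $\delta=1$, and note that \eqref{B} confines each $(f_z,g_z)$ to a fixed bounded set. Suppose that $2\rho\le r_0$, and multiply the solution of Step 1 by $1-1/(4\rho)$. By Lemma \ref{potential}, each inequality in \eqref{B} then holds with a margin of at least $0.15/\rho$. The margin in \eqref{W} is a concave function of the unknowns, and at the origin it equals $\|y-z\|^2/(4\rho)\ge1/(d\rho)$. At the new point it is therefore at least $1/(4d\rho^2)$. So the feasible set contains a ball whose radius is inverse polynomial in $d$, $\rho$ and $1+\diam(\X)$. The ellipsoid method (see \cite{gls}) then finds a feasible point in a number of operations polynomial in the number of unknowns and in the logarithm of the inverse of this radius. Reject $\rho$ if no feasible point is found within that budget. Every $\rho\le r_0/2$ is still accepted, and every accepted $\rho$ is admissible. These are the only two properties used in Step 3.
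\end{proof}

\subsection{Proof of Theorem \ref{geom}}

\begin{proof}[Proof of Lemma \ref{mid}]
Let $d_H(K,M)\le t$, and choose $a',b'\in K$ within $t$ of $a,b$. Let $x$ be their midpoint, $\ell'=\|a'-b'\|/2$ and $h'=d(x,K)$. Then $0<h-2t\le h'\le\ell'\le\ell+t$. If $h'<r\le\reach(K)$ with $r$ finite, add the first inequality of \eqref{normal} for $y=a'$ and for $y=b'$. This gives $2h'\le(\ell'^2+h'^2)/r$, that is, $r\le G(\ell',h')$. Since also $h'\le G(\ell',h')$, we have $\reach(K)\le G(\ell',h')$ in all cases. As $G(\ell',\cdot)$ decreases on $(0,\ell']$, and $h\le\ell$,
$$\reach(K)\le\frac{(\ell+t)^2+h^2}{2(h-2t)}\le G(\ell,h)\frac{(1+t/h)^2}{1-2t/h}\le G(\ell,h)(1+9t/h),$$
where the last step uses $t/h\le1/4$. For the final statement, note that the midpoint of $a$ and $b$ is at distance $\sqrt{r^2-\ell^2}$ from the centre of the ball.
\end{proof}

\begin{proof}[Proof of Theorem \ref{geom}]
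(a) Since $R_M(t)\ge r_0$, we may assume $r_0<\infty$. For each $r>r_0$, some point has two nearest points in $M$ at distance less than $r$. Lemma \ref{mid} then gives $\limsup_{t\to0}R_M(t)\le r$.

(b) Dilate $M$ about one of its points by the factor $1+t/\diam(M)$.

(c) Let $\rho=r_0/2$. Take $K$ with $d_H(K,M)\le t$ and $\reach(K)=r_0+\kappa$, $\kappa\ge0$. By hypothesis $t\le\rho/50$ and $\kappa\le\rho$. We construct a set between $M$ and $K$ by averaging their functions. Let $F_0$ be the function of Lemma \ref{potential} for $M$ with radii $(\rho,\rho)$, and $F_1$ the one for $K$ with radii $(\rho,\rho+\kappa)$. Put $s=\delta/27$ and $\lambda=s/t\in(0,1)$. Then
$$F=(1-\lambda)F_0+\lambda F_1\in\F(\rho,\tau),\qquad\text{where}\quad\frac1\tau=\frac{1-\lambda}\rho+\frac\lambda{\rho+\kappa}.$$
We have $\rho\le\tau\le2\rho$ and $\tau-\rho=\lambda\kappa\tau/(\rho+\kappa)\ge\lambda\kappa/2$.

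Let $|d(x,M)-\rho|\le3s$. Apply Lemma \ref{potential}(ii) with $A=M$, to $F_0$ with tolerance $s$ and to $F_1$ with tolerance $t$. The vector $\nu$ is the same in both cases, and $\lambda t=s$, so
$$|F(x)-(d(x,M)-\rho)|\le\tfrac32(1-\lambda)s+\tfrac32\lambda t<3s,\qquad\|\nabla F(x)\|\ge\langle\nabla F(x),\nu\rangle\ge1-24s/\rho.$$
Lemma \ref{certificate}, with $A=M$, $w=3s$ and $m=1-24s/\rho$, gives a compact $K'\supset M$ such that
$$B(K',\rho-24s)\subset B(M,\rho+3s),\qquad\reach(K')\ge m(\rho+\tau)\ge r_0+\lambda\kappa/2-72s.$$
Let $y\in K'\setminus M$ and $h=d(y,M)$. Then $h\le\rho+3s$, so $h+\rho-24s\le r_0$. Move $y$ a distance $\rho-24s$ directly away from $\pi_M(y)$. By \eqref{normal}, the resulting point is at distance $h+\rho-24s$ from $M$, and by the inclusion above this is at most $\rho+3s$. Hence $h\le27s=\delta$, and $d_H(K',M)\le\delta$. It follows that
$$\omega_M(\delta)\ge\frac{\delta\kappa}{54t}-\frac{8\delta}3.$$
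Letting $\kappa$ tend to $\omega_M(t)$ proves (c).

For the last statement, use (a) to choose $t_0>0$ with $t_0\le r_0/100$ and $\omega_M(t_0)\le r_0/2$. By (b), (c) and the monotonicity of $\omega_M$, there is a constant $C_M$ such that $\omega_M(t)\le C_M\,\omega_M(s)(1+t/s)$ for all $s,t\in(0,t_0]$. The function
$$\varphi(t)=\inf_{0<s\le t_0}\omega_M(s)(1+t/s)$$
is concave and nondecreasing, and $\omega_M/C_M\le\varphi\le2\omega_M$ on $(0,t_0]$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{abl} Aamari, E., Berenfeld, C. and Levrard, C. (2023). Optimal reach estimation and metric learning. \emph{Ann. Statist.} \textbf{51}. arXiv:2207.06074.

\bibitem{aa19} Aamari, E., Kim, J., Chazal, F., Michel, B., Rinaldo, A. and Wasserman, L. (2019). Estimating the reach of a manifold. \emph{Electron. J. Stat.} \textbf{13}, 1359--1399.

\bibitem{ban} Bangert, V. (1982). Sets with positive reach. \emph{Arch. Math.} \textbf{38}, 54--57.

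\bibitem{bere} Berenfeld, C., Harvey, J., Hoffmann, M. and Shankar, K. (2022). Estimating the reach of a manifold via its convexity defect function. \emph{Discrete Comput. Geom.} \textbf{67}, 403--438.

\bibitem{boi} Boissonnat, J.-D., Lieutier, A. and Wintraecken, M. (2019). The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} \textbf{3}, 29--58.

\bibitem{cfm} Cholaquidis, A., Fraiman, R. and Moreno, L. (2021). Universally consistent estimation of the reach. arXiv:2110.12208.

\bibitem{cot} Cotsakis, R. (2022). Computable bounds for the reach and $r$-convexity of subsets of $\R^d$. arXiv:2212.01013.

\bibitem{cue12} Cuevas, A., Fraiman, R. and Pateiro-L\'opez, B. (2012). On statistical properties of sets fulfilling rolling-type conditions. \emph{Adv. in Appl. Probab.} \textbf{44}, 311--329.

\bibitem{crc} Cuevas, A. and Rodr\'iguez-Casal, A. (2004). On boundary estimation. \emph{Adv. in Appl. Probab.} \textbf{36}, 340--354.

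\bibitem{dev} Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{62}, 475--483.

\bibitem{don} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} \textbf{16}, 1390--1420.

\bibitem{dl} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} \textbf{19}, 633--667.

\bibitem{fed} Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} \textbf{93}, 418--491.

\bibitem{fmn} Fefferman, C., Mitter, S. and Narayanan, H. (2016). Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.} \textbf{29}, 983--1049.

\bibitem{gls} Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem{leg} Le Gruyer, E. (2009). Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. \emph{Geom. Funct. Anal.} \textbf{19}, 1101--1118.

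\bibitem{lw} Lieutier, A. and Wintraecken, M. (2024). Manifolds of positive reach, differentiability, tangent variation, and attaining the reach. arXiv:2412.04906.

\bibitem{lyt} Lytchak, A. (2005). Almost convex subsets. \emph{Geom. Dedicata} \textbf{115}, 201--218.

\bibitem{nsw} Niyogi, P., Smale, S. and Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} \textbf{39}, 419--441.

\bibitem{rc} Rodr\'iguez-Casal, A. (2007). Set estimation under convexity type assumptions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{43}, 763--774.

\bibitem{wal} Walther, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. \emph{Math. Methods Appl. Sci.} \textbf{22}, 301--316.

\bibitem{wells} Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.} \textbf{8}, 135--152.

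\end{thebibliography}

\end{document}
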